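\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Norm}{\mathsf{Norm}}
\newcommand{\Fit}{\mathsf{Fit}}
\newcommand{\Refine}{\mathsf{Refine}}
\newcommand{\Split}{\mathsf{Split}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{fact}{Fact}

\title{\LARGE\bf Agnostic Learning of Halfspaces\\ Under Heavy Tails and Arbitrary Imbalance}
\author{Claude}
\date{Autonomous unpublished manuscript}

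\begin{document}
\maketitle

\begin{abstract}
We study agnostic learning of halfspaces with arbitrary thresholds when the features are heavy-tailed. Suppose the feature density on $\R^d$ is within a bounded factor of $\phi^{-(d+\nu)}$, for an unknown convex function $\phi$ and a fixed $\nu>0$. We show that a halfspace with error $C\cdot\opt+\epsilon$ can be found in time polynomial in $d$ and $1/\epsilon$, where $\opt$ is the error of the best halfspace. The constant $C$ depends on neither the dimension nor the class proportions. The result covers multivariate $t$, Cauchy and Pareto distributions and does not require the features to have a mean. Earlier constant-factor guarantees require either log-concave features or halfspaces through the origin. The main step is to estimate the shape of a very rare class from corrupted labels. We do this by growing a decision tree until the class is no longer rare and then carrying a classifier back to the root.
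\end{abstract}

\section{Introduction}

Fraud, equipment failures and large insurance claims are hard to predict for similar reasons. The event is rare, the measurements that signal it have heavy tails, and some of the recorded labels are wrong. We ask whether a nearly optimal linear classifier can be computed efficiently when all three difficulties are present.

In the agnostic model the labels are arbitrary, and the learner competes with the error $\opt$ of the best halfspace. Under complexity assumptions, no efficient learner comes within a constant factor of $\opt$ for every feature distribution (Daniely \cite{daniely}). Even for Gaussian features, error $\opt+\epsilon$ cannot be reached in time polynomial in $d$ and $1/\epsilon$ (Diakonikolas, Kane, and Ren \cite{dkr}). Much work has therefore asked which distributions allow error $O(\opt)+\epsilon$. The linear dependence on $\opt$ matters most under imbalance. If one class has probability $p$ and $\opt$ is a small fixed fraction of $p$, then a bound of order $\sqrt{\opt}$, or even $\opt\log(1/\opt)$, is no better than ignoring that class once $p$ is small.

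For halfspaces through the origin, Awasthi, Balcan, and Long \cite{abl} obtained a constant factor under isotropic log-concave distributions. Balcan and Zhang \cite{bz} extended this to isotropic $s$-concave densities with $s\ge-1/(2d+3)$, which for a $t$ distribution means at least $d+3$ degrees of freedom. Diakonikolas, Kontonis, Tzamos, and Zarifis \cite{dktz20} treat distributions with well-behaved two-dimensional marginals around the origin, allowing some polynomial tails. They also show that minimizing a convex surrogate loses a power of $1/\opt$ under such tails. In all of these results, both sides of the halfspace have substantial probability.

Arbitrary thresholds have proved harder. Diakonikolas, Kane, and Stewart \cite{dks} obtained a constant factor for Gaussian features (see also \cite{dktz22}) and error $O(\sqrt{\opt})$ for log-concave features. Diakonikolas, Kane, Liu, and Zarifis \cite{dklz} point to non-Gaussian features as a challenge. For log-concave features, Diakonikolas, Kane, and Ma \cite{dkm} recently obtained a constant factor in quasi-polynomial time, and Zheng \cite{zheng} obtained it in polynomial time. Zheng's theorem is the closest earlier result. To our knowledge, the question has remained open for distributions with polynomial tails.

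We answer it for Borell's \cite{borell} convex measures with any fixed tail index $\nu>0$, and for their bounded perturbations. A single absolute constant serves for all $s$-concave densities with $s\ge-1/(d+1)$, a class that contains every log-concave density and every Cauchy density. The location and shape of the distribution are unknown to the learner, and the output is a halfspace.

The difficulty is that the rare class may have a very different shape from the population. We show that a class-weighted hinge loss succeeds at every level of imbalance, provided it is computed in coordinates fitted to the rare class. But the only direct information about these coordinates comes from corrupted labels, and there may be no covariance matrix to estimate. We therefore take coordinates only from convex regions that we have constructed ourselves, using all the points in the region regardless of their labels. A decision tree first locates a small region in which the rare class has constant probability and the noise is low. A classifier for that region yields coordinates good enough for its parent, and so on up to the root. The errors do not accumulate along the way.

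Several ingredients come from earlier work. The coordinates are those of Tyler \cite{tyler} and Forster \cite{forster}, which Diakonikolas, Kane, and Tzamos \cite{dkt} applied to learning with Massart noise. Spectral outlier removal goes back to Klivans, Long, and Servedio \cite{kls} and Diakonikolas et al.\ \cite{dkklms}. Its combination with the hinge loss, and our final stage of localization to bands, follow Awasthi, Balcan, and Long \cite{abl}. We measure the progress of the tree by the square-root potential of Kearns and Mansour \cite{km}.

Section~\ref{s:setup} describes the model, and Section~\ref{s:geom} develops the geometry we need. Section~\ref{s:main} states the main theorem, and Section~\ref{s:alg} gives the algorithm. All proofs are collected in the appendices.

\section{Halfspaces and Feature Distributions}
\label{s:setup}

\subsection{The Learning Problem}

We observe independent copies of a pair $(X,Y)\in\R^d\times\{0,1\}$, where $X$ has distribution $\mu$. Let $n=d+1$, and let $\cA$ be the $n$-dimensional space of affine functions on $\R^d$. We identify $\ell\in\cA$ with its coefficient vector, so that $\ell(x)=\ell^\top(1,x)$, and we write $H_\ell=\{x:\ell(x)\ge0\}$. Define
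\[
\err(H)=\PR(\1\{X\in H\}\ne Y),\qquad \opt=\inf_{\ell\in\cA}\err(H_\ell).
\]
Nothing is assumed about the law of $Y$ given $X$. Our only assumption is the following.

\begin{condition}[Convex measure, up to a bounded factor]\label{c:main}
For some $\nu>0$ and $B\ge1$, the distribution $\mu$ has density $\omega(x)\phi(x)^{-(d+\nu)}$, where $\phi:\R^d\to(0,\infty]$ is convex and $1\le\omega\le B$.
\end{condition}

The learner knows $\nu$ and $B$ but not $\phi$ or $\omega$. If the condition holds with $\nu>1$, then it holds with $\nu=1$, because $\phi^{(d+\nu)/(d+1)}$ is convex. We may therefore take $\nu\le1$ throughout.

Write $\cM$ for the class of distributions satisfying Condition~\ref{c:main} with the given $\nu$ and $B$. For a convex set $D$ of positive mass, the conditional distribution $\mu_D$ is again in $\cM$: rescale $\phi$ on $D$ and set it to $\infty$ elsewhere. The letters $c$ and $C$ denote positive constants that depend only on $(\nu,B)$ and may change from line to line. Running time counts arithmetic operations, square roots and comparisons of real numbers.

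\subsection{Examples of Feature Distributions}

A density $f$ is $s$-concave, for $s<0$, if $f^s$ is convex. With $B=1$, Condition~\ref{c:main} is $s$-concavity with $s=-1/(d+\nu)$, so every $s\in(-1/d,0)$ arises from some $\nu>0$. A log-concave density $e^{-V}$ satisfies the condition with $\nu=1$ and $\phi=e^{V/(d+1)}$.

Taking $\phi$ proportional to $(\nu+(x-x_0)^\top\Sigma^{-1}(x-x_0))^{1/2}$ gives the multivariate $t$ distribution with $\nu$ degrees of freedom. It has no mean when $\nu\le1$, and $\nu=1$ is the Cauchy case. Taking $\phi$ proportional to $1+x_1+\dots+x_d$ on the positive orthant gives a multivariate Pareto distribution. Any of these may be truncated to a convex set. The factor $\omega$ allows bounded selection bias, so the density need not be continuous or unimodal.

\section{Existence of Adapted Norms}
\label{s:geom}

Since moments may be infinite, we measure scale by medians. For $Q\in\cM$ and $\ell\in\cA$, let $m_Q(\ell)$ be the median of $|\ell(X)|$ under $Q$. We abbreviate $m_{\mu_D}$ to $m_D$.

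\begin{lemma}[Scale]\label{l:scale}
For $Q\in\cM$, $\ell\ne0$ and $t>0$,
\begin{equation}\label{e:scale}
Q\big(|\ell|\le t\,m_Q(\ell)\big)\le Ct^{\nu/2},\qquad
Q\big(|\ell|\ge m_Q(\ell)/t\big)\le Ct^{\nu/2}.
\end{equation}
There is also a constant $K_1\ge1$ such that $K_1^{-1}m_D\le m_{D'}\le K_1m_D$ whenever $D'\subseteq D$ are convex and $\mu(D')\ge10^{-4}\mu(D)>0$.
\end{lemma}

For computation we need a Euclidean substitute for $m_Q$.

\begin{definition}[Adapted norm]
A Euclidean norm $\|\cdot\|$ on $\cA$ is $K$-adapted to $Q$ if $K^{-1}m_Q(\ell)\le\|\ell\|\le Km_Q(\ell)$ for all $\ell\in\cA$. The radius function of the norm is
\[
r(x)=\Big(\frac1n\sum_{i=1}^n\ell_i(x)^2\Big)^{1/2}=\frac1{\sqrt n}\max_{\|\ell\|=1}\ell(x),
\]
where $\ell_1,\dots,\ell_n$ is any orthonormal basis.
\end{definition}

The sets $\{r\le R\}$ are ellipsoids. A large ellipsoid holds most of the mass, and second moments inside it do not grow with the dimension.

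\begin{lemma}[Truncation]\label{l:trunc}
If $\|\cdot\|$ is $K$-adapted to $Q\in\cM$, then for all $R>0$ and $\ell\in\cA$,
\[
Q(r>R)\le C(K/R)^{\nu/2},\qquad \E_Q[\ell^2;\,r\le R]\le CK^2R^2\,m_Q(\ell)^2 .
\]
\end{lemma}

The next result gives a sufficient condition for adaptedness that can be enforced on a sample. It says that $Q$ is in approximate radial isotropic position.

\begin{lemma}[Existence]\label{l:exist}
There is a constant $K_0\ge1$ such that every $Q\in\cM$ has a $K_0$-adapted norm. Moreover, a Euclidean norm is $K_0$-adapted to $Q$ if it gives the constant function $1$ norm one and satisfies
\begin{equation}\label{e:radial}
\tfrac12\|\ell\|^2\le\E_Q[\ell^2/r^2]\le2\|\ell\|^2\quad\text{for all }\ell\in\cA.
\end{equation}
\end{lemma}

To prove these lemmas, we write $(1,X)$ as a rescaling of a random vector whose law is comparable to a log-concave law. Representations of this kind are classical for the $t$ distribution. The scaling factor depends on the unknown $\phi$, so the learner cannot use it to reduce the problem to the log-concave case. It enters only the analysis.

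We need two further properties. The first says that a thin strip along a halfspace has small mass \emph{relative to the halfspace}, however rare the halfspace may be.

\begin{lemma}[Strips]\label{l:strip}
Let $D$ be convex, let $w\in\cA$ be nonconstant, and suppose $D^+=D\cap H_w$ has positive mass. For $0<t\le c$,
\[
\mu\big(D\cap\{-t\,m_{D^+}(w)\le w<0\}\big)\le Ct\,\mu(D^+).
\]
\end{lemma}

The second says that two halfspaces that nearly agree in a band agree even more closely outside it.

\begin{lemma}[Bands]\label{l:band}
There is a constant $L\ge16$ with the following property. Let $h\in\cA$, let $e,a_-,a_+>0$, and put $D=\{-a_-\le h\le a_+\}$. Suppose that $\{-a_-\le h<0\}$ and $\{0\le h\le a_+\}$ each have mass in $[Le/2,2Le]$, and that $\{h<-a_-\}$ and $\{h>a_+\}$ each have mass at least $Le$. Then for every halfspace $J$,
\[
\mu\big(D\cap(J\triangle H_h)\big)\le2e\quad\Longrightarrow\quad\mu\big((J\triangle H_h)\setminus D\big)\le e/6 .
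\]
\end{lemma}

\section{Learning Under Arbitrary Imbalance}
\label{s:main}

We can now state our main result.

\begin{theorem}\label{t:main}
Fix $\nu>0$ and $B\ge1$. There are a constant $C$ and an algorithm with the following property. For every $d\ge1$, every $\epsilon,\beta\in(0,1/2)$, and every law of $(X,Y)$ satisfying Condition~\ref{c:main}, the algorithm draws at most $Cd^4\epsilon^{-7}\log(1/\beta)$ observations and, with probability at least $1-\beta$, returns a halfspace $H$ with
\[
\err(H)\le C\cdot\opt+\epsilon .
\]
Its running time is polynomial in $d$, $1/\epsilon$ and $\log(1/\beta)$, and the degree of the polynomial does not depend on $\nu$ or $B$.
\end{theorem}

The choice $\nu=B=1$ gives an absolute constant for all $s$-concave densities with $s\ge-1/(d+1)$. This case already includes the log-concave guarantee of Zheng \cite{zheng}, which our proof does not use.

The role of imbalance is easiest to see through the F-score, the harmonic mean of precision and recall. It is given by $\mathrm F(H)=2\PR(X\in H,Y=1)/(\mu(H)+\PR(Y=1))$.

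\begin{corollary}\label{c:f}
Suppose Condition~\ref{c:main} holds, $\PR(Y=1)\ge p_0$ for a known $p_0>0$, and some halfspace has F-score at least $1-\alpha$. Then a halfspace with F-score at least $1-C\alpha-\epsilon$ can be found, with probability at least $1-\beta$, in time polynomial in $d$, $1/\epsilon$, $1/p_0$ and $\log(1/\beta)$.
\end{corollary}

The rarity of the class thus affects the amount of data required but not the quality of the approximation.

\section{Construction of the Classifier}
\label{s:alg}

The algorithm builds a list of halfspaces and returns the one with the smallest empirical error. For the analysis, put $\eta=\opt+\epsilon$ and fix $H^*=H_{w^*}$ with $\err(H^*)\le\eta$. It suffices to reach error $C\eta$, since we can then rescale $\epsilon$. The list will contain both constant classifiers, and the construction is run a second time with the labels exchanged. We may therefore suppose that $p=\mu(H^*)$ lies in $(0,1/2]$.

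\subsection{The Sample}

Let $k$ be the least integer with $0.64^k<\epsilon/4$, and set
\[
\mu_0=0.4^k\epsilon,\qquad \xi=\delta\mu_0/n .
\]
Here $\delta>0$ is a small constant that is chosen last. Each result in this section holds once $\delta$ is below a threshold determined by $(\nu,B)$ and the parameters in its statement.

Write $\hat\PR$, $\hat\E$ and $\hat\mu$ for empirical quantities from a sample of size $N$. Let $\mathcal E$ consist of all intersections of at most $k+10$ events, each of which fixes the value of $Y$ or is a strict or weak polynomial inequality of degree at most two in $X$. Throughout this section we suppose that
\begin{equation}\label{e:unif}
|\hat\PR(E)-\PR(E)|\le\xi\quad\text{for all }E\in\mathcal E,
\end{equation}
that $N\ge4n/\mu_0$, and that any $n$ of the vectors $(1,X_i)$ are linearly independent. Because (\ref{e:unif}) is uniform, one sample can be reused at every step.

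A \emph{cell} is an intersection of at most $k+2$ open or closed halfspaces.

\begin{lemma}[Computing a norm]\label{l:norm}
There is a polynomial-time routine $\Norm(D)$ that ignores the labels and returns a norm that is $K_0$-adapted to $\mu_D$, for every cell $D$ with $\mu(D)\ge\mu_0/2$.
\end{lemma}

This routine is randomized, and we account for its failure probability in Appendix~\ref{a:main}. For a cell $D$, write
\[
D^+=D\cap H^*,\qquad p_D=\mu(D^+),\qquad \eta_D=\PR\big(X\in D,\ Y\ne\1\{X\in H^*\}\big).
\]
We call $D$ \emph{clean} if $p_D\ge\mu_0$ and $\eta_D\le\delta p_D$. We call it \emph{balanced} if $p_D\ge10^{-4}\mu(D)$. The algorithm never needs to test either property.

\subsection{A Class-Weighted Hinge Loss}

The routine $\Fit(D,\|\cdot\|,\sigma)$ takes a cell, a norm with radius function $r$, and a number $\sigma>0$. It has constant parameters $K,R,\gamma,\Lambda,\tau$. Let $\hat\PR^+$ and $\hat\E^+$ refer to the uniform distribution on the sample points in $D$ with label 1.

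\begin{enumerate}
\item Give each of these points weight $\rho=1$. While some $\ell$ with $\|\ell\|=1$ has $\hat\E^+[\rho\ell^2]>\Lambda$, \emph{record} $\ell$ and replace $\rho$ by $\rho\cdot(1-\ell^2/\max\ell^2)$. The maximum is over the points that still have positive weight.
\item Return a function $w$ that minimizes, to within $\gamma$ and over $\|w\|\le K+1/\tau$, the loss
\begin{equation}\label{e:loss}
\mathcal L(w)=\hat\E^+[\rho\,(1-w)_+]+\frac1\sigma\,\hat\E\big[(1+w)_+;\ X\in D,\ Y=0,\ r\le R\big].
\end{equation}
\end{enumerate}

The two classes are treated differently. Points wrongly labeled 1 can lie anywhere, so they must be filtered. Points wrongly labeled 0 lie in $H^*$, where truncation is enough to control them.

\begin{lemma}[Fitting]\label{l:fit}
Let $K,M,R\ge1$ and $0<\gamma\le1/100$. There are constants $\Lambda$ and $\tau$ for which the following holds. Let $D$ be clean, and let $S$ be either $D$ or $D^+$. Suppose the norm is $K$-adapted to $\mu_S$ and $\mu(S)/2\le\sigma\le2\mu(S)$. Then at least one of the following is true:
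\begin{itemize}
\item[(i)] some recorded $\ell$ has $m_{D^+}(\ell)>M$;
\item[(ii)] $\mu(D^+\setminus H_w)\le10\gamma p_D$ and $\mu\big((D\cap H_w\cap\{r\le R\})\setminus H^*\big)\le10\gamma\mu(S)$.
\end{itemize}
\end{lemma}

We use this lemma in two ways. First suppose that the norm is adapted to the rare class, so that (i) can be excluded. Let $\Refine(D,\|\cdot\|)$ denote $\Fit$ with $\sigma=\hat\PR(X\in D,Y=1)$.

\begin{proposition}[Refinement]\label{p:refine}
Let $K\ge1$ and $0<\theta\le1/2$. The parameters of $\Refine$ can be chosen so that, if $D$ is clean and the norm is $K$-adapted to $\mu_{D^+}$, its output satisfies
\[
\mu\big(D\cap(H_w\triangle H^*)\big)\le\theta p_D .
\]
\end{proposition}

The ratio $\mu(D)/p_D$ does not appear in this result. Also, $\theta$ can be chosen independently of $K$, so a crude norm yields an accurate classifier. From now on we fix
\begin{equation}\label{e:params}
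K=K_0K_1^2,\qquad\theta=1/(24L)
\end{equation}
in $\Refine$, with $L$ as in Lemma~\ref{l:band}.

The second use requires only a norm adapted to the whole cell. Alternative (i) then reveals a direction in which the rare class lies far from the bulk, and this is as useful for splitting the cell as alternative (ii).

The routine $\Split(D)$ runs $\Fit(D,\Norm(D),\hat\mu(D))$, with its own choice of parameters. Its candidates are the nonconstant functions $v$ among the output $w$ and the recorded functions $\pm\ell$. For each candidate, let $J_v$ be the smallest halfspace $\{v\ge t\}$ with $\hat\PR^+(J_v)\ge0.45$. The routine returns a $J_v$ that minimizes $\hat\mu(D\cap J_v)$.

\begin{proposition}[Splitting]\label{p:split}
The parameters of $\Split$ can be chosen so that, if $D$ is clean and not balanced, its output $J$ satisfies
\[
0.4\le\mu_{D^+}(J)\le0.5,\qquad\mu_D(J)\le10^{-3}.
\]
\end{proposition}

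\subsection{Down the Tree and Back}

Starting from the root $\R^d$, grow a binary tree of depth $k$ in which a node $D$ has children $D\cap J$ and $D\setminus J$, where $J=\Split(D)$. It is necessary to keep both children. If we always followed $J$, the ratio of noise to true positives could more than double at each level.

\begin{lemma}[A clean path]\label{l:path}
If $p\ge2\eta/\delta$, the tree contains a path $\R^d=D_0\supset D_1\supset\dots\supset D_j$ of clean cells such that $D_j$ is balanced and $p_{D_{i+1}}\ge0.4\,p_{D_i}$ for all $i<j$.
\end{lemma}

The cell $D_j$ may hold only a polynomially small share of the rare class, so a classifier for $D_j$ need not be accurate elsewhere. We extend it one level at a time. For every node of the tree, with path $D_0,\dots,D_j$ from the root, compute
\begin{equation}\label{e:ascent}
\begin{aligned}
w_j&=\Refine\big(D_j,\Norm(D_j)\big),\\
w_i&=\Refine\big(D_i,\Norm(D_{i+1}\cap H_{w_{i+1}})\big),\qquad i=j-1,\dots,0 .
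\end{aligned}
\end{equation}

\begin{proposition}[Initial classifier]\label{p:warm}
Along the path of Lemma~\ref{l:path}, $\mu(H_{w_0}\triangle H^*)\le\theta p$.
\end{proposition}

Passing to a parent distorts the norm by a constant factor. Each call to $\Norm$ in (\ref{e:ascent}) discards the previous distortion, which is why the constants do not depend on the length of the path.

\subsection{Localization}

It remains to reduce the error from a fraction of $p$ to a multiple of $\eta$. For each $w_0$ produced by (\ref{e:ascent}), set $h_0=w_0$ and $e_i=2^{1-i}\theta\,\hat\PR(Y=1)$. Given $h_i$, take the smallest $a_-$ and $a_+$ for which $\{-a_-\le h_i<0\}$ and $\{0\le h_i\le a_+\}$ each have empirical mass at least $Le_i$. Then put
\begin{equation}\label{e:local}
D=\{-a_-\le h_i\le a_+\},\qquad h_{i+1}=\Refine\big(D,\Norm(D)\big).
\end{equation}

\begin{proposition}[Halving the error]\label{p:local}
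If $\eta/\delta\le e_i\le p/(6L)$ and $\mu(H_{h_i}\triangle H^*)\le e_i$, then $\mu(H_{h_{i+1}}\triangle H^*)\le e_i/2$.
\end{proposition}

We add $H_{h_i}$ to the list for $0\le i\le\lceil\log_2(1/\epsilon)\rceil$. If a step is undefined, for instance because a cell contains too few points, that branch of the computation is abandoned. The proofs show that this does not happen on the branches they use.

\section{Concluding Remarks}

We have shown that constant-factor agnostic learning of arbitrary halfspaces needs neither exponential tails nor finite moments. The argument rests on the fact that convex measures retain their regularity when they are conditioned on convex sets, however small. This lets the learner approach a rare class through regions whose shape can be estimated without labels.

The result has limits. We have not optimized the approximation constant or the sample size, and our constant grows as $\nu\downarrow0$, so the endpoint $s=-1/d$ is not covered. We also rely on the features being uncorrupted when we compute norms. We leave open whether the same guarantee holds when an adversary can move feature vectors as well as change labels.

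\appendix

\section{Proofs for Section~\ref{s:geom}}

We use two groups of classical results.

\begin{fact}[Borell \cite{borell}]\label{f:borell}
Let $\lambda$ be a finite nonzero measure on $\R^d$ with density $\phi^{-(d+\nu)}$, where $\phi:\R^d\to(0,\infty]$ is convex, and let $h\in\cA$ be nonconstant. Then $s\mapsto\lambda(h\ge s)^{-1/\nu}$ is convex. The image of $\lambda$ under $h$ has a density $\psi^{-(1+\nu)}$ with $\psi:\R\to(0,\infty]$ convex.
\end{fact}

\begin{fact}[Carbery and Wright \cite{cw}; Lov\'asz and Vempala \cite{lv}]\label{f:lc}
Linear images of log-concave random vectors are log-concave. A real log-concave variable $W$ with $\E W^2=1$ satisfies $\PR(|W|\le t)\le Ct$ and $\PR(|W|>t)\le e^{1-t}$ for $t>0$, with $C$ absolute. A log-concave density on $\R^j$ with mean zero and identity covariance is bounded by a constant depending only on $j$.
\end{fact}

\subsection{A Log-Concave Representation}

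\begin{lemma}\label{l:lift}
Let $Q\in\cM$ and $j_0=\lceil6/\nu\rceil$. There are a random vector $Z=T\cdot(1,X)$, with $T>0$ and $X\sim Q$, and a Euclidean norm $|\cdot|_0$ on $\cA$, with $|1|_0=1$, that have the following properties.
\begin{itemize}
\item[(a)] If $|\ell|_0=1$, then $\PR(|\ell^\top Z|\le t)\le Ct^\nu$ for all $t>0$, and $\E(\ell^\top Z)^4\le C$. In particular, these bounds hold for $T$.
\item[(b)] If $\ell_1,\dots,\ell_j$ are orthonormal and $j>j_0$, then $U=j^{-1}\sum_{i\le j}(\ell_i^\top Z)^2$ satisfies $\E U^{-2}\le C$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Q$ have density $\omega\phi^{-(d+\nu)}$. We first check that $\inf\phi>0$. Take a ball $O$ on which $\phi$ is bounded by some $u$. If $\phi(x)=t<1$, then convexity gives $\phi\le(1+u)t$ on $(1-t)x+tO$. Hence
\[
1\ge\int\phi^{-(d+\nu)}\ge\mathrm{vol}(O)(1+u)^{-(d+\nu)}t^{-\nu},
\]
which bounds $t$ from below. It follows that $\phi^{-(d+1)}$ is integrable.

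The perspective $(t,z)\mapsto t\phi(z/t)$ is convex on $(0,\infty)\times\R^d$. Substituting $z=tx$ gives
\[
\iint e^{-t\phi(z/t)}\,dz\,dt=d!\int\phi^{-(d+1)}<\infty .
\]
Thus $e^{-t\phi(z/t)}$ normalizes to a log-concave law $\PR_0$ for $Z=(t,z)$. Let $\PR$ have density proportional to $t^{\nu-1}\omega(z/t)$ with respect to $\PR_0$. Put $T=t$ and $X=z/t$. Since
\[
\int_0^\infty t^{d+\nu-1}e^{-t\phi(x)}\,dt=\Gamma(d+\nu)\,\phi(x)^{-(d+\nu)},
\]
we have $X\sim Q$ under $\PR$. Multiply $Z$ by a constant so that $\E_0T^2=1$, and define $|\ell|_0^2=\E_0(\ell^\top Z)^2$.

We next compare the two laws. Jensen's inequality gives $\E_0[T^{\nu-1}\omega]\ge1$. By Fact~\ref{f:lc} and a sum over dyadic intervals, $\E_0[T^{\nu-1};T\le u]\le Cu^\nu$. For an event $E$ with $u=\PR_0(E)>0$, we conclude that
\begin{equation}\label{e:transfer}
\PR(E)\le B\big(u^{\nu-1}\PR_0(E)+\E_0[T^{\nu-1};T\le u]\big)\le C\,\PR_0(E)^\nu .
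\end{equation}
Part (a) follows from (\ref{e:transfer}) and Fact~\ref{f:lc}.

For (b), note that $U$ depends only on the span of the $\ell_i$. We may therefore choose the basis so that $\E_0\ell_i^\top Z=0$ for $i<j$. From these $j-1$ indices form $q=\lfloor(j-1)/j_0\rfloor\ge j/(2j_0)$ disjoint blocks of size $j_0$. Let $U_b$ be the sum of $(\ell_i^\top Z)^2$ over block $b$.

Under $\PR_0$, each block is a log-concave vector in $\R^{j_0}$ with mean zero and identity covariance, so $\PR_0(U_b\le t)\le Ct^{j_0/2}$. By (\ref{e:transfer}), $\PR(U_b\le t)\le Ct^3$ for $t\le1$, and hence $\E U_b^{-2}\le C$. Finally, $U\ge(2j_0q)^{-1}\sum_bU_b$, so convexity of $u\mapsto u^{-2}$ gives
\[
\E U^{-2}\le4j_0^2\,q^{-1}\sum_b\E U_b^{-2}\le C. \qedhere
\]
\end{proof}

\subsection{Proofs of Lemmas~\ref{l:scale}--\ref{l:exist}}

\begin{proof}[Proof of Lemma~\ref{l:scale}]
Let $|\ell|_0=1$ and $t\le1$. Since $\ell(X)=\ell^\top Z/T$, Lemma~\ref{l:lift}(a) gives
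\[
Q(|\ell|\le t)\le\PR(|\ell^\top Z|\le\sqrt t)+\PR(T\ge1/\sqrt t)\le Ct^{\nu/2}.
\]
Exchanging numerator and denominator gives $Q(|\ell|\ge1/t)\le Ct^{\nu/2}$. Both bounds are trivial for $t>1$. They imply
\begin{equation}\label{e:equiv}
c\,|\ell|_0\le m_Q(\ell)\le C\,|\ell|_0\quad\text{for all }\ell\in\cA,
\end{equation}
and (\ref{e:scale}) follows.

For the last assertion, the events $\{|\ell|\le m_{D'}(\ell)\}$ and $\{|\ell|\ge m_{D'}(\ell)\}$ each have $\mu_D$-probability at least $10^{-4}/2$. Applying (\ref{e:scale}) to $\mu_D$ bounds $m_{D'}(\ell)/m_D(\ell)$ from below and from above.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:trunc}]
Let $r_0$ be the radius function of $|\cdot|_0$. By (\ref{e:equiv}), $r$ and $r_0$ agree up to a factor $CK$. We have $r_0(X)^2=U/T^2$, where $U$ is formed as in Lemma~\ref{l:lift}(b) from a full orthonormal basis. Since $\E U\le C$, for $t\le1$ we get
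\[
Q(r_0\ge1/t)\le\PR(U\ge1/t)+\PR(T\le\sqrt t)\le Ct^{\nu/2}.
\]
This proves the first bound.

Next, $\E_Q[\ell^2/r_0^2]=\E[(\ell^\top Z)^2/U]\le C|\ell|_0^2$. For $n>j_0$ this follows from Lemma~\ref{l:lift} and the Cauchy--Schwarz inequality. For $n\le j_0$ it follows from the pointwise bound $\ell^2/r_0^2\le n|\ell|_0^2$. Therefore
\[
\E_Q[\ell^2;r\le R]\le R^2\,\E_Q[\ell^2/r^2]\le CK^2R^2m_Q(\ell)^2. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:exist}]
Existence follows from (\ref{e:equiv}). Now let $\|\cdot\|$ satisfy (\ref{e:radial}). Choose a basis $\ell_1,\dots,\ell_n$ that is orthonormal for $|\cdot|_0$ and orthogonal for $\|\cdot\|$. Let $a_i$ be proportional to $1/\|\ell_i\|$, scaled so that $\sum_ia_i^2=n$. Put $Z_i=\ell_i^\top Z$ and $U_a=n^{-1}\sum_ia_i^2Z_i^2$. Applied to $\ell_i$, condition (\ref{e:radial}) reads
\begin{equation}\label{e:ai}
\tfrac12\le\E[a_i^2Z_i^2/U_a]\le2 .
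\end{equation}
We show that $c\le a_i\le C$ for all $i$.

By Lemma~\ref{l:lift}(a) and Markov's inequality, with probability at least $1/2$ we have both $U_a\le C$ and $Z_i^2\ge c$. The upper bound in (\ref{e:ai}) then gives $a_i^2\le C_1$ for a constant $C_1$. Consequently the set $I=\{j:a_j^2\ge1/2\}$ has at least $n/(2C_1)$ elements.

Suppose $|I|>j_0$. We have $U_a\ge(4C_1|I|)^{-1}\sum_{j\in I}Z_j^2$, so Lemma~\ref{l:lift} and the Cauchy--Schwarz inequality give $\E[Z_i^2/U_a]\le C$. The lower bound in (\ref{e:ai}) yields $a_i\ge c$.

Suppose instead that $|I|\le j_0$, so that $n\le2C_1j_0$. For any $j\in I$,
\[
a_i^2Z_i^2/U_a\le n\min\{1,\,2a_i^2Z_i^2/Z_j^2\}\le n\big(2a_i^2Z_i^2/Z_j^2\big)^{\nu/8}.
\]
By Lemma~\ref{l:lift}(a), both $\E|Z_i|^{\nu/2}$ and $\E|Z_j|^{-\nu/2}$ are at most $C$. The right side therefore has mean at most $Ca_i^{\nu/4}$, and again $a_i\ge c$.

We have shown that $\|\ell\|/|\ell|_0$ varies by at most a constant factor over $\ell\ne0$. The ratio equals one at $\ell=1$, so (\ref{e:equiv}) completes the proof.
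\end{proof}

\subsection{Proofs of Lemmas~\ref{l:strip} and~\ref{l:band}}

In both proofs, $\lambda$ is the measure with density $\phi^{-(d+\nu)}$, so that $\lambda\le\mu\le B\lambda$. Fact~\ref{f:borell} applies to $\lambda$ and to its restrictions to convex sets.

\begin{proof}[Proof of Lemma~\ref{l:strip}]
Put $m=m_{D^+}(w)$ and $\Psi(s)=\lambda(D\cap\{w\ge s\})^{-1/\nu}$. We have $\lambda(D\cap\{w\ge m\})\ge\lambda(D^+)/(2B)$, so $\Psi(m)\le\kappa\Psi(0)$ with $\kappa=(2B)^{1/\nu}$. Convexity of $\Psi$ gives
\[
\Psi(-tm)\ge\Psi(0)-t\big(\Psi(m)-\Psi(0)\big)\ge(1-t\kappa)\Psi(0).
\]
For $t\kappa\le1/2$, this yields $\lambda(D\cap\{w\ge-tm\})\le(1+2t\kappa)\lambda(D^+)$. The strip therefore has $\mu$-mass at most $2Bt\kappa\,\mu(D^+)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:band}]
Let $g$ be the density of $h$ under $\lambda$, and put $G(s)=\lambda(h\le s)$ and $\bar G(s)=\lambda(h\ge s)$. The interval $[-a_-,a_+]$ lies in the interior of the support of $g$, where $g$ is positive and continuous. Since $G^{-1/\nu}$ and $\bar G^{-1/\nu}$ are convex, $g/G^{1+1/\nu}$ is nonincreasing and $g/\bar G^{1+1/\nu}$ is nondecreasing.

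On $[-a_-,a_+]$, both $G$ and $\bar G$ are at least $Le/B$ and change by at most $4Le$. Hence $g$ varies on this interval by a factor of at most $\kappa=(5B)^{1+1/\nu}$. Rescale $h$ so that $1\le g\le\kappa$ there. Then $a_\pm\ge Le/(2B\kappa)$, which is at least $8e$ if $L\ge16B\kappa$.

The halfspace $J$ has mass at least $Le/2-2e>0$. Let $\tilde g=\psi^{-(1+\nu)}$ be the density of $h$ under the restriction of $\lambda$ to $J$, with $\psi$ convex. The hypothesis gives
\[
\int_0^{a_+}(g-\tilde g)\le2e,\qquad\int_{-a_-}^0\tilde g\le2e .
\]
So there are $s_1\in(0,4e]$ with $\tilde g(s_1)\ge1/2$ and $s_2\in[-8e,0)$ with $\tilde g(s_2)\le1/4$. Thus $\psi(s_2)-\psi(s_1)\ge c$. For $s<-a_-$, convexity gives
\[
\psi(s)\ge\frac{s_1-s}{s_1-s_2}\big(\psi(s_2)-\psi(s_1)\big)\ge\frac{c|s|}{e}.
\]
Integrating $\psi^{-(1+\nu)}$, we obtain
\[
\mu(J\cap\{h<-a_-\})\le Ce^{1+\nu}a_-^{-\nu}\le CL^{-\nu}e,
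\]
where $C$ does not depend on $L$. The same argument, applied to $-h$ and the complement of $J$, bounds $\mu(\{h>a_+\}\setminus J)$. It remains to choose $L$ with $2CL^{-\nu}\le1/6$.
\end{proof}

\section{Proofs for Section~\ref{s:alg}}

If $0\le g\le u$ and $\{g>t\}\in\mathcal E$ for all $t\ge0$, then integrating (\ref{e:unif}) over $t$ gives
\begin{equation}\label{e:layer}
|\hat\E g-\E g|\le u\xi .
\end{equation}

\subsection{Proof of Lemma~\ref{l:norm}}

\begin{fact}[Diakonikolas, Tzamos, and Kane \cite{dtk}]\label{f:forster}
Let $z_1,\dots,z_q\in\R^n$ be nonzero, and suppose that no subspace $V$ contains more than $q\dim(V)/n$ of them. A randomized algorithm, using a number of operations polynomial in $q$ and $n$, finds with high probability an invertible matrix $A$ such that
\[
\frac23I\preceq\frac nq\sum_{i=1}^q\frac{Az_iz_i^\top A^\top}{|Az_i|^2}\preceq\frac43I .
\]
\end{fact}

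\begin{proof}[Proof of Lemma~\ref{l:norm}]
The cell contains at least $N\mu_0/4\ge n$ sample points, and their vectors $(1,X_i)$ are in general position. Apply Fact~\ref{f:forster} to these vectors. Define $\|\ell\|=|A^{-\top}\ell|$, with $A$ scaled so that $\|1\|=1$. Then $r(x)=|A(1,x)|/\sqrt n$. For $\|\ell\|=1$, the average of $\ell^2/r^2$ over the sample points in $D$ lies in $[2/3,4/3]$.

The function $\ell^2/r^2$ is at most $n$, and its superlevel sets are given by quadratic inequalities. By (\ref{e:layer}), its empirical and true integrals over $D$ differ by at most $n\xi\le2\delta\mu(D)$. The same is true of $\hat\mu(D)$ and $\mu(D)$. For $\delta\le1/20$, condition (\ref{e:radial}) therefore holds for $\mu_D$, and Lemma~\ref{l:exist} applies.
\end{proof}

\subsection{Proof of Lemma~\ref{l:fit}}

For a clean cell we have $\xi\le\delta p_D/n$. The points of $D$ wrongly labeled 1 therefore have empirical mass at most $2\delta p_D$, and so do those wrongly labeled 0. For any open or closed halfspace $J$, including $\R^d$, we also have $|\hat\PR(X\in D\cap J,Y=1)-\mu(D^+\cap J)|\le2\delta p_D$. For small $\delta$ it follows that
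\begin{equation}\label{e:compare}
\tfrac12p_D\le\hat\PR(X\in D,Y=1)\le2p_D,\qquad
\hat\PR^+(X\notin H^*)\le4\delta,\qquad
|\hat\PR^+(J)-\mu_{D^+}(J)|\le4\delta .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{l:fit}]
We suppose that (i) fails and prove (ii).

\emph{Step 1: the filter removes little weight.} For the analysis, take a norm that is $K_0$-adapted to $\mu_{D^+}$, and let $r_+$ be its radius function. By Lemma~\ref{l:trunc}, there is a constant $R'$, depending on $\gamma$, with $\mu_{D^+}(r_+>R')\le\gamma/4$. Let $G=H^*\cap\{r_+\le R'\}$. For small $\delta$,
\[
\hat\PR^+(G^c)\le4\delta+2(\gamma/4+\delta)\le\gamma .
\]
On $G$ we have $\ell^2\le nK_0^2R'^2m_{D^+}(\ell)^2$. Lemma~\ref{l:trunc}, (\ref{e:layer}) and (\ref{e:compare}) then give
\[
\hat\E^+[\ell^2;G]\le C_\gamma\,m_{D^+}(\ell)^2\quad\text{for all }\ell\in\cA,
\]
where $C_\gamma$ depends only on $(\nu,B,\gamma)$. Set $\Lambda=2C_\gamma M^2$.

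Since (i) fails, every recorded $\ell$ satisfies $\hat\E^+[\rho\ell^2;G]\le\Lambda/2<\hat\E^+[\rho\ell^2]/2$ at the time it is recorded. An update removes weight in proportion to $\rho\ell^2$, so it removes less from $G$ than from $G^c$. The final weights thus satisfy
\begin{equation}\label{e:filter}
\hat\E^+[1-\rho]\le2\gamma,\qquad\hat\E^+[\rho\ell^2]\le\Lambda\|\ell\|^2\quad\text{for all }\ell .
\end{equation}

\emph{Step 2: some feasible function has small loss.} Scale $w^*$ so that $\|w^*\|=1$, and put $w^\circ=1+w^*/\tau$. This function is feasible because $\|1\|\le K$. The term $(1-w^\circ)_+$ vanishes on $H^*$ and equals $|w^*|/\tau$ elsewhere. By (\ref{e:compare}), (\ref{e:filter}) and the Cauchy--Schwarz inequality, the first term of $\mathcal L(w^\circ)$ is at most $2\sqrt{\delta\Lambda}/\tau$.

For the second term we use
\[
(1+w^\circ)_+\le2\cdot\1\{-2\tau\le w^*<0\}+(2+w^*/\tau)\,\1\{w^*\ge0\}.
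\]
Since $m_S(w^*)\ge1/K$, we can choose $\tau$, depending only on $(\nu,B,K,\gamma)$, so that
\[
\mu\big(D\cap\{-2\tau\le w^*<0\}\big)\le\gamma\mu(S)/8 .
\]
This follows from Lemma~\ref{l:scale} when $S=D$ and from Lemma~\ref{l:strip} when $S=D^+$. The empirical mass of the strip is larger by at most $\delta\mu(S)$.

The points of $D^+$ with label 0 lie in $S$ and have empirical mass at most $2\delta\mu(S)$. We have $(w^*)^2\le nR^2$ on $\{r\le R\}$ and $m_S(w^*)\le K$. Lemma~\ref{l:trunc} and (\ref{e:layer}) therefore give
\[
\hat\E[(w^*)^2;\,X\in S,\,r\le R]\le CK^4R^2\mu(S).
\]
Using the Cauchy--Schwarz inequality once more, and $\sigma\ge\mu(S)/2$, we obtain
\[
\mathcal L(w^\circ)\le\frac{2\sqrt{\delta\Lambda}}\tau+2\Big(\frac\gamma4+6\delta+\frac{CK^2R\sqrt\delta}\tau\Big).
\]
The right side is at most $\gamma$ for small $\delta$. Hence the output has $\mathcal L(w)\le2\gamma$.

\emph{Step 3: small loss implies (ii).} We have $(1-w)_+\ge1$ where $w<0$, so (\ref{e:filter}) gives $\hat\PR^+(w<0)\le4\gamma$. By (\ref{e:compare}), $\mu_{D^+}(w<0)\le4\gamma+4\delta\le10\gamma$.

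Likewise $(1+w)_+\ge1$ on $H_w$, so
\[
\hat\PR(X\in D\cap H_w,\,Y=0,\,r\le R)\le2\gamma\sigma\le4\gamma\mu(S).
\]
Passing to true probabilities, and replacing the event $Y=0$ by $X\notin H^*$, adds at most $2\delta p_D\le\gamma\mu(S)$. This proves the second bound in (ii).
\end{proof}

\subsection{Proofs of Propositions~\ref{p:refine} and~\ref{p:split}}

\begin{proof}[Proof of Proposition~\ref{p:refine}]
Take $\gamma=\theta/100$ and $M=K$. By Lemma~\ref{l:trunc}, we can choose $R\ge1$ so that $Q(r>R)\le\gamma$ whenever the norm is $KK_1^2$-adapted to $Q\in\cM$. Apply Lemma~\ref{l:fit} with $S=D^+$. The requirement on $\sigma$ holds by (\ref{e:compare}). Alternative (i) is impossible because $m_{D^+}(\ell)\le K\|\ell\|$, so (ii) holds.

It remains to bound the part of $D\cap H_w$ outside the ellipsoid. For $u\ge R$, consider the convex set $E_u=D\cap H_w\cap\{r\le u\}$. By (ii) and the choice of $R$,
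\[
\mu(E_R\cap H^*)\ge(1-11\gamma)p_D\ge p_D/2,\qquad\mu(E_R)\le(1+10\gamma)p_D .
\]
Suppose that $\mu(E_u)\le2p_D$. The convex set $E_R\cap H^*$ then carries at least a quarter of the mass of each of $E_u$ and $D^+$. Two applications of Lemma~\ref{l:scale} show that the norm is $KK_1^2$-adapted to $\mu_{E_u}$. Hence
\begin{equation}\label{e:boot}
\mu(E_u\setminus E_R)\le2\gamma p_D,\qquad\mu(E_u)\le(1+12\gamma)p_D .
\end{equation}

The level sets of $r$ are null, so $u\mapsto\mu(E_u)$ is continuous. It starts below $(1+12\gamma)p_D$, and by (\ref{e:boot}) it takes no value in $((1+12\gamma)p_D,\,2p_D]$. It therefore never exceeds $2p_D$, and (\ref{e:boot}) holds for every $u\ge R$. Letting $u\to\infty$ and adding the two errors in (ii) gives
\[
\mu\big(D\cap(H_w\triangle H^*)\big)\le22\gamma p_D\le\theta p_D . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:split}]
Take $K=K_0$ and $\gamma=10^{-5}$. By Lemmas~\ref{l:scale} and~\ref{l:trunc}, there are constants $R,u\ge1$ such that $\mu_D(r>R)\le10^{-4}$ and $\mu_D(|\ell|\ge u)\le10^{-4}$ whenever $\|\ell\|=1$. By Lemma~\ref{l:scale}, there is a constant $M\ge1$ such that $m_{D^+}(\ell)>M$ implies $\mu_{D^+}(|\ell|<u)\le0.02$. Apply Lemma~\ref{l:fit} with $S=D$.

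We claim that some candidate $v$ defines a halfspace $J'=\{v\ge t\}$ with
\begin{equation}\label{e:witness}
\mu_{D^+}(J')\ge0.49,\qquad\mu_D(J')\le3\cdot10^{-4}.
\end{equation}
Under (i), one of $\{\ell\ge u\}$ and $\{-\ell\ge u\}$ has these properties. Under (ii), take $J'=H_w$. Since $D$ is not balanced,
\[
\mu_D(H_w)\le\mu_D(H^*)+10\gamma+\mu_D(r>R)\le3\cdot10^{-4}.
\]
In either case, (\ref{e:witness}) forces the defining function to be nonconstant, and the claim follows.

By (\ref{e:compare}), $\hat\PR^+(J')\ge0.45$, so $J_v\subseteq J'$. The output $J$ minimizes the empirical mass, and hence $\mu_D(J)\le3\cdot10^{-4}+2\delta\le10^{-3}$.

Finally, a hyperplane has empirical mass at most $\xi$ by (\ref{e:unif}). The minimality of each $J_v$ thus gives $0.45\le\hat\PR^+(J)\le0.45+2\delta$. By (\ref{e:compare}), $\mu_{D^+}(J)\in[0.4,0.5]$ for small $\delta$.
\end{proof}

\subsection{Proofs for the Tree and for Localization}

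\begin{proof}[Proof of Lemma~\ref{l:path}]
Explore the tree from the root. Stop at a node if it is noisy, meaning $\eta_D>\delta p_D$, or if it is balanced, or if it has depth $k$. By induction and Proposition~\ref{p:split}, a visited node at depth $i$ has $p_D\ge0.4^ip\ge\mu_0$. Every visited node that is not noisy is therefore clean, and each visited child has at least $0.4$ times the value of $p_D$ at its parent. It suffices to find a stopping node that is clean and balanced.

Suppose there is none. The stopping nodes partition $\R^d$, and the noisy ones satisfy $\sum p_D\le\eta/\delta\le p/2$. The others all have depth $k$ and satisfy $\sum p_D\ge p/2$.

Let $\Phi(D)=\sqrt{p_D\,\mu(D)}$, and note that $\Phi(D)\ge p_D$. At a node where the exploration continues, Proposition~\ref{p:split} gives
\[
\Phi(D\cap J)+\Phi(D\setminus J)\le\big(\sqrt{0.5\cdot10^{-3}}+\sqrt{0.6}\big)\Phi(D)\le0.8\,\Phi(D).
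\]
The sum of $\Phi$ over the visited nodes at depth $k$ is thus at most $0.8^k\sqrt p$. It follows that $p/2\le0.8^k\sqrt p$, that is, $p\le4\cdot0.64^k<\epsilon$. This contradicts $p\ge2\eta/\delta\ge\epsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:warm}]
We show by downward induction that
\[
\mu\big(D_i\cap(H_{w_i}\triangle H^*)\big)\le\theta p_{D_i}.
\]
Each $D_i$ is clean. By Proposition~\ref{p:refine} and (\ref{e:params}), it is enough to check that the norm used at level $i$ is $K_0K_1^2$-adapted to $\mu_{D_i^+}$. For $i=j$ this follows from Lemmas~\ref{l:norm} and~\ref{l:scale}, because $D_j$ is balanced.

For $i<j$, let $E=D_{i+1}\cap H_{w_{i+1}}$ and $q=p_{D_{i+1}}$. The induction hypothesis and Lemma~\ref{l:path} give
\[
\mu(E\cap H^*)\ge q/2\ge\mu_0/2,\qquad\mu(E)\le3q/2,\qquad\mu(D_i^+)\le5q/2 .
\]
By Lemma~\ref{l:norm}, $\Norm(E)$ is $K_0$-adapted to $\mu_E$. The convex set $E\cap H^*$ lies in both $E$ and $D_i^+$ and carries at least a fifth of the mass of each. Two applications of Lemma~\ref{l:scale} complete the induction.
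\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:local}]
Write $h=h_i$, $h'=h_{i+1}$ and $e=e_i$. Both $H_h$ and its complement have mass at least $p-e\ge5Le$. In particular, $h$ is nonconstant and the band $D$ in (\ref{e:local}) is defined. By (\ref{e:unif}), each half of the band has mass between $Le-\xi$ and $Le+2\xi$. Since $\xi\le e$, the band satisfies the hypotheses of Lemma~\ref{l:band}.

We have $Le/4\le Le/2-e\le p_D\le\mu(D)\le4Le$, so $D$ is balanced. Also $p_D\ge e\ge\eta/\delta\ge\mu_0$, so $D$ is clean. By Lemmas~\ref{l:norm} and~\ref{l:scale}, $\Norm(D)$ is $K_0K_1$-adapted to $\mu_{D^+}$. Proposition~\ref{p:refine} gives
\[
\mu\big(D\cap(H_{h'}\triangle H^*)\big)\le4\theta Le=e/6 .
\]

Inside $D$, each of $H^*$ and $H_{h'}$ therefore differs from $H_h$ on mass at most $2e$. By Lemma~\ref{l:band}, each differs from $H_h$ outside $D$ on mass at most $e/6$. Adding the three contributions gives $\mu(H_{h'}\triangle H^*)\le e/2$.
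\end{proof}

\section{Proofs for Section~\ref{s:main}}
\label{a:main}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The constants $K_0$, $K_1$ and $L$ depend only on $(\nu,B)$. They determine the parameters of $\Refine$ and $\Split$, none of which depends on $\delta$. Fix $\delta\le1/20$ small enough for all the results of Section~\ref{s:alg}.

\emph{Sample size.} Sets defined by one quadratic inequality have VC dimension $O(n^2)$, so $\mathcal E$ has VC dimension $V=O(n^2k\log k)$ (Blumer et al.\ \cite{behw}). The uniform convergence theorem for VC classes (Anthony and Bartlett \cite{ab}, Chapter 4) gives (\ref{e:unif}) with probability at least $1-\beta/2$ for
\[
N=O\big((V+\log(1/\beta))/\xi^2\big).
\]
We have $k=O(\log(1/\epsilon))$ and $\mu_0\ge c\epsilon^{3.1}$, because $0.4>0.64^{2.1}$. Thus $N=Cd^4\epsilon^{-7}\log(1/\beta)$ suffices. The sample is almost surely in general position, since $\mu$ has a density.

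\emph{Running time.} The tree has fewer than $2^{k+1}=O(\epsilon^{-2})$ nodes, and each node leads to $O(\log(1/\epsilon))$ calls to $\Norm$ and $\Fit$. The output of Fact~\ref{f:forster} can be verified, so by repetition we can make the total failure probability of $\Norm$, over all calls with valid inputs, at most $\beta/2$.

Each pass of the filter sets at least one weight to zero, so there are at most $N$ passes. A pass tests whether a symmetric matrix is positive semidefinite and otherwise finds a violating vector, which symmetric Gaussian elimination does in $O(n^3)$ operations. Since $\sigma\ge1/N$, the loss (\ref{e:loss}) is Lipschitz with constant at most $\sqrt\Lambda+NR\sqrt n$. It is convex and is minimized over a ball of constant radius, so projected subgradient descent reaches accuracy $\gamma$ in polynomially many steps.

\emph{Error.} If $p<2\eta/\delta$, the empty halfspace has error at most $\eta+2\eta/\delta$. Otherwise, Lemma~\ref{l:path} and Proposition~\ref{p:warm} provide an $h_0$ with $\mu(H_{h_0}\triangle H^*)\le\theta p$. The root is clean, so (\ref{e:compare}) gives
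\[
\theta p\le e_0\le4\theta p=p/(6L).
\]
Let $i$ be the first index with $e_i<\eta/\delta$. Then $i\le\lceil\log_2(1/\epsilon)\rceil$, so $H_{h_i}$ is on the list. Repeated use of Proposition~\ref{p:local} gives $\mu(H_{h_i}\triangle H^*)\le e_i$, and hence $\err(H_{h_i})\le\eta+\eta/\delta$.

By (\ref{e:unif}), the empirical error of every halfspace is within $2\xi$ of its true error. The selected halfspace therefore has error at most
\[
(1+2/\delta)\eta+4\xi\le(2+2/\delta)(\opt+\epsilon).
\]
Running the algorithm with $\epsilon/(2+2/\delta)$ in place of $\epsilon$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:f}]
We may suppose that $\alpha\le1/2$. Let $q=\PR(Y=1)$. Every halfspace satisfies $1-\mathrm F(H)=\err(H)/(\mu(H)+q)$ and $\mu(H)\le q+\err(H)$. A halfspace with F-score at least $1-\alpha$ thus has $\err(H)\le\alpha(2q+\err(H))$, which gives $\opt\le4\alpha q$. Apply Theorem~\ref{t:main} with accuracy $\epsilon p_0$. Its output satisfies $1-\mathrm F(H)\le\err(H)/q\le4C\alpha+\epsilon$.
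\end{proof}

\end{document}
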